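# A Direct Proof That Box Embeddings Represent Every DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings encode a directed graph by thresholding the fraction of one box that lies inside another. Boratko et al. (2021) proved that this model represents every DAG with $n$ nodes and maximum degree $\Delta$ in $\mathcal{O}((\Delta+2)\log n)$ dimensions. Their argument starts from a boxicity theorem for the underlying undirected graph and then orients the edges with a second construction. We give a short, self-contained proof that uses neither step. One formula assigns a cube to each node, and the verification consists of two set inclusions and one expectation. The threshold is explicit and the coordinates are integers, so the same formula also lowers their precision bound by a factor of $\log n$.

## 1 Introduction

Region-based embeddings are a natural way to model taxonomies and other asymmetric relations. In the box model [12], each node is an axis-parallel box, and an edge $(i,j)$ is predicted when box $i$ covers enough of box $j$. Exact containment can only express transitive relations. Partial containment is much more expressive: the main theorem of Boratko et al. [3, Theorem 2] states that it can express any directed acyclic graph (DAG). Their introduction and Proposition 3 add that $\mathcal{O}((\Delta+2)\log n)$ dimensions suffice, with $\mathcal{O}(D(\Delta+2)\log^2 n)$ bits per box for a graph of depth $D$.

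That proof has several stages. It first forgets the edge directions and invokes a theorem of Chandran et al. [4] to obtain boxes that meet exactly when their nodes are adjacent. The boxes are enlarged so that intersections have positive volume, and a threshold is chosen from the smallest overlap. An additional coordinate, defined inductively from that threshold, then eliminates the reversed edges. A separate argument bounds the precision. This suggests the question of *whether the boxes can be written down directly from the directed graph*.

We show that they can. All of our boxes overlap, so there is no intersection graph to construct. A node's box instead tests its children for their volume on the positive side of a few coordinate hyperplanes. The contributions are the following.

**Construction (§3).** Each box is a power of $3$ times a product of copies of $[0,3]$, $[-1,2]$ and $[-2,1]$.

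**Analysis (§4).** Without using any external result, we prove that

- these boxes represent any DAG of maximum in-degree $k\le\Delta$ in $2(k+2)\lceil 5\log_2 n\rceil$ dimensions, at temperature zero and at all small positive temperatures (Theorem 1);
- they need $\mathcal{O}((D+1)(k+2)\log n)$ bits per box (Proposition 2).

## 2 Background: Box Embeddings of Directed Graphs

Throughout, $G=(V,E)$ is a simple DAG with $n\ge2$ nodes. If $(p,v)\in E$, then $p$ is a *parent* of $v$. We write $k$ for the largest number of parents of a node. The *height* $h(v)$ is the number of edges in a longest path starting at $v$, and the *depth* is $D=\max_v h(v)$. Thus $h(i)\ge h(j)+1$ for every edge $(i,j)$.

As in [3], self-loops are discarded, so only pairs of distinct nodes are classified. A *non-edge* is an ordered pair $(i,j)\notin E$ with $i\ne j$. In particular, the reverse of an edge is a non-edge.

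### 2.1 Hard Boxes

A box embedding assigns to each node $v$ a product $\mathrm{Box}(v)\subseteq\mathbb{R}^d$ of compact intervals of positive length. Its conditional probabilities and energies are

$$
P(i\mid j)=\frac{\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))}{\mathrm{Vol}(\mathrm{Box}(j))},\qquad \mathrm{E}_0(i,j)=-\log P(i\mid j).
$$

These are unchanged by a common translation and dilation, so we need not normalize the boxes to lie in the unit cube.

### 2.2 Boxes with Temperatures

The T-Box model [3, equations (17) and (20)] replaces each maximum by $\mathrm{LSE}_t(x,y)=t\log(e^{x/t}+e^{y/t})$. It allows separate temperatures for each node and coordinate, but we set them all to one value $t>0$. If boxes $i$ and $j$ have sides $[x_s^-,x_s^+]$ and $[y_s^-,y_s^+]$, the T-Box energy is then

$$
\mathrm{E}_t(i,j)=\sum_{s=1}^d\log\frac{\mathrm{LSE}_t(y_s^+-y_s^-,\,0)}{\mathrm{LSE}_t\big(-\mathrm{LSE}_t(-x_s^+,-y_s^+)-\mathrm{LSE}_t(x_s^-,y_s^-),\,0\big)}.
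$$

Since $0\le\mathrm{LSE}_t(x,y)-\max(x,y)\le t\log2$, we have $\mathrm{E}_t(i,j)\to\mathrm{E}_0(i,j)$ as $t\to0$ whenever the two boxes overlap in positive volume.

## 3 Box Embeddings from Signatures

Give each node $v$ a set of coordinates $S_v\subseteq\{1,\dots,d\}$, called its *signature*. Define

$$
\mathrm{Box}(v)=3^{h(v)}\prod_{s=1}^d\,[a_s(v)-3,\ a_s(v)],\qquad
a_s(v)=\begin{cases}
3&\text{if } s\in S_v,\\
2&\text{if } s\in S_p\setminus S_v\text{ for some parent }p\text{ of }v,\\
1&\text{otherwise.}
\end{cases}
\tag{1}
$$

The factor $3^{h(v)}$ denotes dilation about the origin. Along coordinate $s$, exactly a fraction $a_s(v)/3$ of the cube lies on the positive side of zero.

The simplest choice is $V=\{1,\dots,n\}$, $d=n$ and $S_v=\{v\}$. For the path $1\to2\to3$ it gives

$$
\begin{aligned}
\mathrm{Box}(1)&=[0,27]\times[-18,9]\times[-18,9],\\
\mathrm{Box}(2)&=[-3,6]\times[0,9]\times[-6,3],\\
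\mathrm{Box}(3)&=[-2,1]\times[-1,2]\times[0,3].
\end{aligned}
$$

Box $i$ cuts each smaller box only along the hyperplane $x_i=0$. Hence $P(1\mid2)=P(2\mid3)=2/3$, while $P(1\mid3)=1/3$.

## 4 Theoretical Analysis

### 4.1 Representational Capacity

Random signatures let the nodes share coordinates, which gives the dimension bound.

**Theorem 1.** *Let $G$ be a DAG with $n\ge2$ nodes and maximum in-degree $k$. Put $m=\lceil5\log_2n\rceil$, $d=2(k+2)m$ and $\tau=\log(2^m/n^2)$. There are signatures such that the boxes (1) in $\mathbb{R}^d$ satisfy*

$$
\mathrm{E}_t(i,j)<\tau\iff(i,j)\in E\qquad\text{for all } i\ne j,
$$

*both for $t=0$ and for all sufficiently small $t>0$.*

*Proof Sketch.* Choose random signatures of size $m$. The probability $P(i\mid j)$ is at most $\prod_{s\in S_i}a_s(j)/3$, with equality on edges. On an edge each factor is at least $2/3$. On a non-edge the factors are independent, with mean at most $1/2$. The complete proof is in Appendix A.

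Since $k\le\Delta$, this contains Theorem 2 of [3] together with its dimension bound.

### 4.2 Precision

The size of the coordinates can be read from (1).

**Proposition 2.** *The embedding of Theorem 1 has integer endpoints and takes $\mathcal{O}((D+1)(k+2)\log n)$ bits per box in ordinary binary notation. If the scale of each box is stored as an exponent, $\mathcal{O}((k+2)\log n)$ bits per box suffice.*

*Proof.* Each of the $2d$ endpoints is an integer of absolute value at most $3^{D+1}$. Alternatively, the box is determined by $h(v)<n$ and the $d$ numbers $a_s(v)\in\{1,2,3\}$. $\square$

## 5 Related Work

**Box Embeddings.** The model is due to Vilnis et al. [12], and its smoothed form to Dasgupta et al. [5] and Boratko et al. [3]. Both the representation theorem and the idea of shrinking boxes geometrically along the edges come from [3]. There the shrinking happens in an extra coordinate, at a rate that depends on the smallest overlap. Here the whole box shrinks at a fixed rate, which is what makes the overlap along an edge an explicit product. Zhang et al. [13] extend the box model to graphs with cycles, and Gokhale et al. [6] bound the dimension of inner-product embeddings of reachability.

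**Boxicity.** Roberts [11] introduced the least dimension in which an undirected graph is an intersection graph of boxes. Chandran et al. [4] bound it by $\lceil(\Delta+2)\log n\rceil$ using random permutations. Adiga et al. [1] obtain $\mathcal{O}((k+2)\log n)$ for $k$-degenerate graphs from $\mathcal{O}(\log n)$ random colorings, with one coordinate per color class. Our signatures are sampled in the same way, although the intervals and the decoding rule differ. Combining [1] with the reduction of [3] already gives the in-degree dependence in Theorem 1, so we do not claim that dependence as new.

Recent preprints use the local lemma to prove the sharper boxicity bounds $\mathcal{O}(\Delta\log\Delta)$ [7] and $\mathcal{O}(k\log\Delta)$ [10], which also transfer to DAGs through [3]. Our construction does not match these bounds, and its leading constant is larger than that of [4].

**Adjacency Labels.** Labeling a node with its own name and its parents' names goes back to Kannan et al. [9]. The set $\{s:a_s(v)\ge2\}$ is a Bloom filter [2] for $v$ and its parents, and hashed labels of this kind are used as adjacency sketches by Harms et al. [8]. The hashing in our proof is therefore standard. What we add is formula (1), under which the volume ratio itself performs the membership query.

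## 6 Conclusion

The representation theorem for DAGs does not require a representation of the undirected graph. Three intervals and a fixed dilation suffice. One estimate handles non-adjacent pairs and reversed edges together, the threshold depends only on $n$, and the precision bound follows from the definition of the boxes.

## A Proof of Theorem 1

*Proof.* Split the $d$ coordinates into $m$ blocks of size $q=2(k+2)$. Each node forms its signature by picking one uniformly random coordinate from each block, with all choices independent.

Let $H_i=\{x\in\mathbb{R}^d:x_s\ge0\text{ for all }s\in S_i\}$. By (1), the fraction of $\mathrm{Box}(j)$ that lies in $H_i$ is

$$
Q(i,j)=\prod_{s\in S_i}\frac{a_s(j)}{3}.
$$

Before dilation, the sides of $\mathrm{Box}(i)$ equal $[0,3]$ for $s\in S_i$ and contain $[-1,1]$ for $s\notin S_i$. Therefore

$$
H_i\cap3^{h(i)}[-1,1]^d\ \subseteq\ \mathrm{Box}(i)\ \subseteq\ H_i.
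\tag{2}
$$

**Edges.** If $(i,j)\in E$, then $\mathrm{Box}(j)\subseteq3^{h(j)}[-3,3]^d\subseteq3^{h(i)}[-1,1]^d$, so (2) gives $P(i\mid j)=Q(i,j)$. Since $i$ is a parent of $j$, we have $a_s(j)\ge2$ for all $s\in S_i$. Thus $P(i\mid j)\ge(2/3)^m$ for every choice of signatures.

**Non-edges.** If $(i,j)$ is a non-edge, then (2) still gives $P(i\mid j)\le Q(i,j)$. Let $s$ be the coordinate that $i$ picks in a given block. Since $i$ is neither $j$ nor a parent of $j$, each of those nodes picks $s$ with probability $1/q$. Hence

$$
\mathbb{E}[a_s(j)]\ \le\ 1+2\cdot\frac1q+k\cdot\frac1q\ =\ \frac32 .
$$

Each factor of $Q(i,j)$ depends only on the choices in its own block, so independence gives $\mathbb{E}[P(i\mid j)]\le2^{-m}$. There are fewer than $n^2$ non-edges. We can therefore fix signatures for which the sum of $P(i\mid j)$ over all non-edges is less than $n^22^{-m}=e^{-\tau}$.

**Threshold.** Since $(4/3)^5>4$, we have $(4/3)^m>n^2$, that is, $(2/3)^m>e^{-\tau}$. So $\mathrm{E}_0<\tau$ on every edge and $\mathrm{E}_0>\tau$ on every non-edge. All the boxes contain $[0,1]^d$, so $\mathrm{E}_t\to\mathrm{E}_0$ as $t\to0$, and these finitely many strict inequalities persist for all small $t>0$. $\square$

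*Remark.* If no bound in terms of degree is wanted, randomness is unnecessary. With $d=n$ and $S_v=\{v\}$, the inclusions (2) give $P(i\mid j)=2/3$ on edges and $P(i\mid j)\le1/3$ on non-edges, so $\tau=\log2$ works for every DAG.
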